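\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\qed}{\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof}\hspace*{1em}}{\hfill\qed\vspace{0.125in}}
\newcommand{\EA}{\mathbb{E}_A}

\begin{document}

\title{Compressed Hypothesis Testing:\\ Is a Limit Theorem Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Lai showed that $O(k\log(n)/E)$ mixed observations suffice to locate $k$ anomalous random variables among $n$. Here $E$ is the smallest ordinary, inner conditional or outer conditional Chernoff information between two hypotheses, according as the measurements are fixed, random, or scheduled in advance. We give a short, self-contained proof of this result in all three settings, including the two expressions for the outer information and the optimality of the exponent $E$. The proof uses no Sanov theorem, law of large numbers, Lagrange multiplier or derivative. It holds for arbitrary distributions and at every sample size $m$, and it places the best error probability between $\frac{\delta}{8m}e^{-mE}$ and $\binom{n}{k}e^{-mE}$, where $\delta$ is the overlap of two distributions of a single observation. The upper bound comes from a classical inequality. The new step is the lower bound, which comes from replacing the coordinates of a sample one at a time.
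\end{abstract}

\section{Introduction}

In network tomography and spectrum sensing, a few sources may behave differently from the rest, and each sample may be a mixture of many sources. Xu and Lai \cite{XuLai} modeled this situation by $n$ independent random variables, $k$ of them anomalous, which are drawn afresh and mixed linearly at every measurement. Their main theorem states that $O(k\log(n)/E)$ measurements identify the anomalous variables with high probability. It has three forms \cite[Theorems III.1, IV.1, V.1]{XuLai}, one for each way of choosing the measurements, and $E$ is a different kind of Chernoff information in each. The third form also equates a balanced Kullback--Leibler divergence with a Chernoff-type formula. Their argument further identifies $E$ as the exact error exponent \cite[Lemma VII.1]{XuLai}, which is what allows two designs to be compared through $E$.

The proofs in \cite{XuLai} rest on large deviations. The first two quote Chernoff's theorem \cite{Chernoff,Cover}, as do their counterparts in the extended version \cite{Cho}. The third applies Sanov's theorem, solves the resulting optimization by Lagrange multipliers, and matches two stationarity conditions. It is written out for a discrete alphabet and two equally frequent measurement vectors.

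In this paper, we replace all of this, including the quoted theorems, by three short steps.
\begin{itemize}
\item The number of samples follows from the inequality $\min(p,q)\le p^\lambda q^{1-\lambda}$. The resulting bound has no hidden factor, so $n$ and $k$ may grow with $m$.
\item The two expressions for the outer information agree because a divergence is nonnegative.
\item The exponent is optimal because a path that starts in one decision region and ends in the other must cross between them at some step.
\end{itemize}

The ideas in the first two steps are known. The first step is Chernoff's bound \cite{Chernoff} with the usual reduction to pairs \cite{Leang}; see \cite[Lemma E.1]{Bal} for a recent statement. We do not improve on that inequality, and only point out that it settles all three sample bounds by itself. The second step is a conditional form of the variational formula for R\'enyi divergence \cite{Shayevitz,vEH}. The third step, Lemma \ref{lem:swap}, does the work for which large deviations were needed. It borrows exponential tilting from the classical theory and coordinate replacement from the Efron--Stein inequality \cite{EfronStein,Steele}. We have not found the lemma or this use of coordinate replacement in the literature.

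The closest earlier proofs of optimality choose a tilt under which the log-likelihood ratio has mean zero, and then show that this ratio concentrates. Shannon, Gallager and Berlekamp \cite{SGB} use Chebyshev's inequality and lose a factor $e^{O(\sqrt m)}$. Nussbaum and Szko{\l}a \cite[Appendix]{NS} cover i.i.d.\ observations with arbitrary supports. They differentiate twice, apply the law of large numbers, and distinguish four cases, since a mean-zero tilt may not exist. Nitinawarat, Atia and Veeravalli \cite{NAV} obtain the exponent for scheduled measurements under a second moment condition. Zhou and Li \cite{ZhouLi} obtain the sharp prefactor $m^{-1/2}$ by normal approximation, assuming common supports and a third moment condition. A different route, for i.i.d.\ observations, is the short proof of Cram\'er's theorem by Cerf and Petit \cite{CerfPetit}, which uses a subadditive limit, truncation and convex duality. Compared with these works, our argument needs only a union bound and the connectedness of $[0,1]$. It takes no moment of the log-likelihood ratio and never locates the optimal tilt. Unequal supports and non-identical observations require no separate treatment.

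Section \ref{sec:model} fixes the notation. Sections \ref{sec:fixed}, \ref{sec:random} and \ref{sec:det} prove the three forms of the theorem. Section \ref{sec:example} gives an example with no mean-zero tilt. Section \ref{sec:opt} proves that the exponents are optimal, and Section \ref{sec:conclusion} lists some questions.

\section{Mathematical Models}
\label{sec:model}

Let $1\le k<n$. The vector $X=(X_1,\dots,X_n)$ has independent entries, of which $k$ have a known distribution $f_2$ and the others a known distribution $f_1$. The possible positions of the $k$ anomalous entries give $L=\binom nk$ hypotheses $H_1,\dots,H_L$. We observe
\[
Y_t=\langle A^t,X^t\rangle,\qquad 1\le t\le m,
\]
where $X^1,\dots,X^m$ are independent copies of $X$, and the measurement vectors $A^t\in\mathbb R^n$ are known to the tester.

Let $p_i(y|a)$ be the density of $\langle a,X\rangle$ under $H_i$, chosen measurably in $(a,y)$. The reference measure, written $dy$, may be taken to be the sum of the $L$ possible distributions of $\langle a,X\rangle$. Thus $f_1$ and $f_2$ are arbitrary, and may have atoms. Logarithms are natural.

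For $0\le\lambda\le1$ we set $p^\lambda q^{1-\lambda}=0$ wherever $pq=0$. Then
\begin{equation}
\min(p,q)\le p^\lambda q^{1-\lambda}\le\lambda p+(1-\lambda)q\le\max(p,q).
\label{eq:means}
\end{equation}
For densities $p$ and $q$, the integral of $p^\lambda q^{1-\lambda}$ over any fixed set is therefore at most $1$, and is continuous in $\lambda\in[0,1]$ by dominated convergence. Our convention matters only at $\lambda=0,1$, where it turns the infima in the usual definitions into minima without changing their values. All three exponents are built from
\[
Z_{ij}(\lambda|a)=\int p_i(y|a)^\lambda\,p_j(y|a)^{1-\lambda}\,dy .
\]

\section{Testing with Fixed Time-Invariant Measurements}
\label{sec:fixed}

\subsection{Algorithms}

The same two algorithms are used in \cite{XuLai} for each type of measurement. The \emph{likelihood test} outputs a hypothesis of largest likelihood. The \emph{pairwise test} runs a Neyman--Pearson test on every pair of hypotheses, outputs a hypothesis that wins all its comparisons, and fails if there is none. The threshold is to be chosen for the best pairwise exponent. We take it to be $1$, and Section \ref{sec:opt} confirms that this is such a choice. Ties are broken arbitrarily.

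\subsection{Number of Samples}

The following bound serves for all three types of measurement.

\begin{lemma}
\label{lem:upper}
Suppose that under each $H_i$ the data consist of $m$ independent observations with densities $p_{i,1},\dots,p_{i,m}$. Under $H_i$, either algorithm fails with probability at most
\[
\sum_{j\ne i}\ \min_{0\le\lambda\le1}\ \prod_{t=1}^m\int p_{i,t}^\lambda\,p_{j,t}^{1-\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\ell_i=\prod_t p_{i,t}$ be the likelihood. Both algorithms output $H_i$ unless $\ell_i\le\ell_j$ for some $j\ne i$. For each $j$ and $\lambda$, this event has probability
\[
\int_{\{\ell_i\le\ell_j\}}\ell_i\ \le\ \int\ell_i^\lambda\ell_j^{1-\lambda}
=\prod_{t=1}^m\int p_{i,t}^\lambda\,p_{j,t}^{1-\lambda},
\]
by (\ref{eq:means}). Minimize over $\lambda$ and sum over $j$.
\end{proof}

\begin{theorem}
\label{thm:fixed}
Let $A^t=a$ for all $t$, and let $E=\min_{i\ne j}C_{ij}$, where
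\[
C_{ij}=-\min_{0\le\lambda\le1}\log Z_{ij}(\lambda|a)
\]
is the Chernoff information. Under every hypothesis, the failure probability $P_e$ of either algorithm satisfies
\begin{equation}
P_e\le(L-1)e^{-mE}.
\label{eq:upper}
\end{equation}
Hence, for $E>0$ and $0<\epsilon<1$, we have $P_e\le\epsilon$ whenever
\begin{equation}
m\ge\frac{k\log n+\log(1/\epsilon)}{E}.
\label{eq:samples}
\end{equation}
\end{theorem}

\begin{proof}
The product in Lemma \ref{lem:upper} is $Z_{ij}(\lambda|a)^m$, whose minimum is $e^{-mC_{ij}}$. This gives (\ref{eq:upper}), and $L\le n^k$ gives (\ref{eq:samples}).
\end{proof}

In particular, any $m\ge2k\log(n)/E$ gives $P_e\le n^{-k}$.

\section{Testing with Random Time-Varying Measurements}
\label{sec:random}

Now $A^1,\dots,A^m$ are independent copies of a random vector $A$, independent of the $X^t$. The distribution of $A$ is arbitrary and is the same under all hypotheses.

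\begin{theorem}
\label{thm:random}
For random measurements, the conclusions of Theorem \ref{thm:fixed} hold with $E=\min_{i\ne j}IC_{ij}$, where
\[
IC_{ij}=-\min_{0\le\lambda\le1}\log\EA Z_{ij}(\lambda|A)
\]
is the inner conditional Chernoff information.
\end{theorem}

\begin{proof}
Take the pair $(A^t,Y_t)$ as the $t$-th observation. Its density is $p_i(y|a)$ with respect to $\Pr(A\in da)\,dy$. The product in Lemma \ref{lem:upper} is then $(\EA Z_{ij}(\lambda|A))^m$, whose minimum is $e^{-m\,IC_{ij}}$.
\end{proof}

\section{Testing with Deterministic Time-Varying Measurements}
\label{sec:det}

Now $A^1,\dots,A^m$ is any predetermined sequence, and $A$ denotes a uniformly chosen term of it. Thus, as in \cite{XuLai}, each vector $a$ is used exactly $m\Pr(A=a)$ times.

For a pair $i\ne j$ with $Z_{ij}(\lambda|A)>0$, define
\begin{align*}
P_\lambda(y|a)&=p_i(y|a)^\lambda\,p_j(y|a)^{1-\lambda}/Z_{ij}(\lambda|a),\\
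Q_{\lambda,i\to j}&=\EA D\big(P_\lambda(\cdot|A)\,\|\,p_i(\cdot|A)\big),\\
Q_{\lambda,j\to i}&=\EA D\big(P_\lambda(\cdot|A)\,\|\,p_j(\cdot|A)\big),
\end{align*}
where $D(r\|p)=\int r\log(r/p)\ge0$. Call $\lambda\in[0,1]$ \emph{balancing} if $Q_{\lambda,i\to j}=Q_{\lambda,j\to i}$. In \cite{XuLai}, this common value is the definition of the outer conditional Chernoff information.

\begin{theorem}
\label{thm:det}
For deterministic measurements, the conclusions of Theorem \ref{thm:fixed} hold with $E=\min_{i\ne j}OC_{ij}$, where
\[
OC_{ij}=-\min_{0\le\lambda\le1}\EA\log Z_{ij}(\lambda|A).
\]
Moreover, every balancing $\lambda$ attains this minimum and satisfies $Q_{\lambda,i\to j}=Q_{\lambda,j\to i}=OC_{ij}$.
\end{theorem}

\begin{proof}
The product in Lemma \ref{lem:upper} is
\[
\prod_{t=1}^m Z_{ij}(\lambda|A^t)=\exp\big(m\,\EA\log Z_{ij}(\lambda|A)\big),
\]
whose minimum is $e^{-m\,OC_{ij}}$. This proves the first statement.

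Let $\lambda$ be balancing, with common value $Q$. For every $s\in[0,1]$, since $p_i^sp_j^{1-s}=Z_{ij}(s|A)P_s$,
\begin{align*}
Q&=s\,Q_{\lambda,i\to j}+(1-s)\,Q_{\lambda,j\to i}\\
&=\EA\int P_\lambda\log\frac{P_\lambda}{p_i^s\,p_j^{1-s}}\,dy\\
&=\EA D(P_\lambda\|P_s)-\EA\log Z_{ij}(s|A).
\end{align*}
The last divergence is nonnegative and vanishes at $s=\lambda$. So $Q$ is the maximum of $-\EA\log Z_{ij}(s|A)$, attained at $s=\lambda$.
\end{proof}

The last display adds only quantities in $[0,\infty]$, with $0\cdot\infty=0$. It therefore needs no integrability assumption, and it is valid for any distribution of $A$.

For completeness, we note that a balancing $\lambda$ exists if $p_i(\cdot|a)$ and $p_j(\cdot|a)$ are positive on the same set for each $a$ used. No proof in this paper depends on this remark. In that case $\psi(\lambda)=\EA\log Z_{ij}(\lambda|A)$ is continuous, nonpositive and zero at both endpoints, so it has an interior minimizer. The bound $p^\lambda q^{1-\lambda}|\log(p/q)|\le(p+q)/\min(\lambda,1-\lambda)$ allows differentiation under the integral there, which gives $0=\psi'(\lambda)=Q_{\lambda,j\to i}-Q_{\lambda,i\to j}$.

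\section{An Example with No Balancing Parameter}
\label{sec:example}

Take $n=2$, $k=1$ and $A^t=(1,0)$ for all $t$. Let $f_1$ be uniform on $[0,1]$, let $f_2$ be uniform on $[0,2]$, and let $H_i$ say that $X_i$ is anomalous. Then $Z_{12}(\lambda|A)=2^{-\lambda}$, and $P_\lambda$ is uniform on $[0,1]$ for every $\lambda$. Hence
\[
Q_{\lambda,1\to2}=\log2,\qquad Q_{\lambda,2\to1}=0,
\]
so no $\lambda$ is balancing, and no tilt gives the log-likelihood ratio mean zero. Theorem \ref{thm:det} still applies, with $E=\log2$. Under $H_1$ the likelihood test fails exactly when all observations fall in $[0,1]$. This has probability $2^{-m}$, so (\ref{eq:upper}) holds with equality.

\section{Characterization of the Optimal Error Exponent}
\label{sec:opt}

In this section, we show that no decision rule improves on the exponent $E$. We first reverse the inequality used in Lemma \ref{lem:upper}.

\begin{lemma}
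\label{lem:swap}
Let $p=\prod_{t=1}^m p_t(y_t)$ and $q=\prod_{t=1}^m q_t(y_t)$ be products of probability densities, with $\int\min(p_t,q_t)\ge\delta>0$ for every $t$. Then
\[
\int\min(p,q)\ \ge\ \frac{\delta}{4m}\,\min_{0\le\lambda\le1}\int p^\lambda q^{1-\lambda}.
\]
\end{lemma}

\begin{proof}
Let $M=\int\min(p,q)$ and $G=\{p\ge q\}$. For $\lambda\in[0,1]$ put
\[
w=p^\lambda q^{1-\lambda},\quad U=\int_G w,\quad V=\int_{G^c}w,\quad Z=U+V.
\]
By (\ref{eq:means}), $w\le p$ on $G$, $w\le q$ on $G^c$, and $Z\ge\delta^m>0$.

Draw two independent points $W^0$ and $W^m$ from the density $w/Z$. Let $W^t$ take its first $t$ coordinates from $W^m$ and the others from $W^0$. Since $w/Z$ is a product density, every $W^t$ has this density. With probability $UV/Z^2$, we have $W^0\in G$ and $W^m\notin G$. In that case one of the events
\[
B_t=\{W^{t-1}\in G,\ W^t\notin G\},\qquad1\le t\le m,
\]
must occur.

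The points $W^{t-1}$ and $W^t$ share all coordinates but the $t$-th. Call the shared part $x$, and write $p_{-t}(x)$ and $q_{-t}(x)$ for the products without their $t$-th factors. Given $x$, the probability of $B_t$ is at most the smaller of the probabilities of its two conditions. Averaging over $x$,
\begin{align*}
Z\Pr(B_t)&\le\int\min\Big(\int w\mathbf 1_G\,dy_t,\ \int w\mathbf 1_{G^c}\,dy_t\Big)\,dx\\
&\le\int\min(p_{-t},q_{-t})\,dx\ \le\ M/\delta.
\end{align*}
The last step integrates $\min(p_{-t},q_{-t})\min(p_t,q_t)\le\min(p,q)$. A union bound now gives $UV/Z\le mM/\delta$. Since $\max(U,V)\ge Z/2$, we obtain, for every $\lambda$,
\[
\min(U,V)\le K,\qquad\text{where } K=2mM/\delta\ge M.
\]

Thus the closed sets $\{\lambda:U\le K\}$ and $\{\lambda:V\le K\}$ cover $[0,1]$. The first contains $0$, where $U\le\int_Gq\le M$. The second contains $1$, where $V\le\int_{G^c}p\le M$. As $[0,1]$ is connected, the two sets share a point. At that point $Z\le2K=4mM/\delta$.
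\end{proof}

\begin{theorem}
\label{thm:opt}
Fix $n$, $k$, $f_1$, $f_2$ and the distribution of $A$ in any of the three settings, and let $E<\infty$ be the corresponding exponent. There is a $\delta>0$, independent of $m$, such that every decision rule fails under some hypothesis with probability at least
\[
\frac{\delta}{8m}\,e^{-mE}.
\]
Consequently the worst-case failure probabilities of both algorithms, and of the best possible rule, satisfy $-\frac1m\log P_e\to E$. In the deterministic setting, $m$ runs over the values for which all $m\Pr(A=a)$ are integers.
\end{theorem}

\begin{proof}
Let $(i,j)$ attain $E$, and let $p=\prod_tp_t$ and $q=\prod_tq_t$ be the densities of the data under $H_i$ and $H_j$. The proofs of Theorems \ref{thm:fixed}, \ref{thm:random} and \ref{thm:det} showed that $\min_\lambda\int p^\lambda q^{1-\lambda}=e^{-mE}$. Put $\delta=\min_t\int\min(p_t,q_t)$. The set of pairs $(p_t,q_t)$ does not depend on $m$, so neither does $\delta$. If $\delta$ were $0$, then $pq$ would vanish almost everywhere and $E$ would be infinite.

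Suppose a rule outputs $H_i$ with probability $\phi$, a function of the data. Its failure probabilities under $H_i$ and $H_j$ sum to at least
\[
\int\big((1-\phi)p+\phi q\big)\ \ge\ \int\min(p,q)\ \ge\ \frac{\delta}{4m}\,e^{-mE},
\]
by Lemma \ref{lem:swap}. One of them is at least half of this. Together with (\ref{eq:upper}), this gives the limit.
\end{proof}

If $E=\infty$, then (\ref{eq:upper}) already gives $P_e=0$. The proof above applies equally to any single pair of hypotheses, so the threshold $1$ attains the best exponent in every pairwise test. It also follows that a deterministic design has the best exponent exactly when it maximizes $\min_{i\ne j}OC_{ij}$, which is the design criterion of \cite{XuLai}.

\section{Conclusion}
\label{sec:conclusion}

We have proved the three sample bounds of Xu and Lai, their formula for the outer conditional Chernoff information, and the optimality of the three exponents, for arbitrary distributions and without a probabilistic limit theorem. In each setting, the overlap $\int\min(p,q)$ of two hypotheses and its Chernoff bound differ by a factor of at most $4m/\delta$.

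Our argument leaves two questions unanswered.
\begin{itemize}
\item Under the conditions of \cite{ZhouLi}, the true prefactor has order $m^{-1/2}$. Can coordinate replacement give this order with no condition on the distributions?
\item Lemma \ref{lem:swap} uses independence to keep the distribution of $W^t$ unchanged along the path. Is there a comparable argument when each measurement depends on earlier observations?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{XuLai}
W.~Xu and L.~Lai, ``Compressed hypothesis testing: to mix or not to mix?'' arXiv:1208.2311, 2012.

\bibitem{Chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, pp.~493--507, 1952.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{Cho}
M.~Cho, W.~Xu, and L.~Lai, ``Compressed hypothesis testing: to mix or not to mix?'' arXiv:1609.07528, 2016.

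\bibitem{Leang}
C.~C. Leang and D.~H. Johnson, ``On the asymptotics of $M$-hypothesis Bayesian detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, pp.~280--282, 1997.

\bibitem{Bal}
A.~Balsubramani, ``Information from coincidences,'' arXiv:2606.25042, 2026.

\bibitem{Shayevitz}
O.~Shayevitz, ``A note on a characterization of R\'enyi measures and its relation to composite hypothesis testing,'' arXiv:1012.4401, 2010.

\bibitem{vEH}
T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~3797--3820, 2014.

\bibitem{EfronStein}
B.~Efron and C.~Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol.~9, pp.~586--596, 1981.

\bibitem{Steele}
J.~M. Steele, ``An Efron--Stein inequality for nonsymmetric statistics,'' \emph{Ann. Statist.}, vol.~14, pp.~753--758, 1986.

\bibitem{SGB}
C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Inform. Control}, vol.~10, pp.~65--103, 1967.

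\bibitem{NS}
M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~37, pp.~1040--1057, 2009.

\bibitem{NAV}
S.~Nitinawarat, G.~K. Atia, and V.~V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~2451--2464, 2013.

\bibitem{ZhouLi}
Z.~Zhou and P.~Li, ``Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model,'' arXiv:1812.11269.

\bibitem{CerfPetit}
R.~Cerf and P.~Petit, ``A short proof of Cram\'er's theorem in $\mathbb R$,'' arXiv:1002.3496, 2010.

\end{thebibliography}

\end{document}
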